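# Steering the Herd Without Watching It: Exact Limits on Pre-Announced Control of Social Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A mediator that sets the precision of its users' private signals can push them toward an action it prefers without ever lying. In the controlled social learning model of Arghal, He, Saeedi Bidokhti and Sarkar, the mediator does this while watching public belief. We ask how much of its power survives when the precisions must be announced in advance. We answer exactly, for two states, binary symmetric signals, and every prior $b<1/2$ on the state that favors the mediator. Under a pre-announced schedule, every agent takes the preferred action with probability less than $3/4$, whereas feedback can bring this probability arbitrarily close to $2b$. The constant $3/4$ is approached as $b\uparrow1/2$, although every schedule yields exactly $1/2$ at $b=1/2$. We give the optimum at each prior in closed form and show that the largest factor lost is $2/\bigl(1+\sqrt{2/\sqrt3-1}\bigr)\approx1.435$. We also solve the problem with $k$ rounds of announcements, where the limit $3/4$ becomes $1-4^{-k}$. The impossibility results hold for all control costs and discount factors. The matching constructions concern late agents and end by withdrawing information, so they are payoff-optimal in the patient limit when withdrawal is free. Finally, the ceiling depends on the binary channel: with five-valued symmetric signals, a schedule can approach probability one as $b\uparrow1/2$.

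## 1 Introduction

Recommendation systems and language-model assistants decide how clearly each user is informed, and their users also learn from one another's choices. Arghal et al. (2026) model this as a planner who selects the precision of each private signal in a sequence of Bayesian agents. Their planner has no private information, cannot slant a signal, and acts in full view. They find that a *biased* planner, who wants action $G$ whatever the state, can nevertheless have a large effect. Their policies are feedback rules, which choose each precision after seeing the current public belief. They name regulation of such planners and more general signals as directions for further work.

A simple regulation would remove the feedback and require the planner to publish its precisions before anyone acts. One might expect this to leave the planner with little power, since a symmetric signal sent at a fixed time can overturn a favorable herd as well as an unfavorable one.

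Consider, however, a product that is good with probability $0.45$. No single symmetric binary signal makes a customer buy with probability above $0.495$. Now let the planner announce precision $0.6$ for a long run of customers, precision $0.6475$ for the next one, and no information afterward. The long run ends either in a buying herd that is $0.648$ sure the product is good, or in a non-buying herd that is $11/17\approx0.6471$ sure it is bad. The next signal is strong enough to break the second herd and too weak to break the first. About $63.5\%$ of the time, all later customers buy. The planner has intervened only against the unfavorable herd, without knowing which herd formed.

We determine how far this effect can be pushed, and therefore how well policies with little or no feedback can replace those of Arghal et al.

**Contributions and Outline.** Throughout, the prior on $G$ is $b<1/2$. Signals are binary and symmetric except in the last item.

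1. **The Exact Power of a Schedule.** We find the supremum, over all pre-announced schedules, of the probability that an agent chooses $G$. It has three phases in $b$ and is always below $3/4$. The worst ratio between feedback and schedules is $1.435\ldots$ (Theorems 1 and 2).
2. **The Exact Value of Each Look at the Herd.** For a planner who announces precisions in $k$ rounds, the supremum is given by a scalar recursion. It tends to $1-4^{-k}$ as $b\uparrow1/2$. To come within $\epsilon$ of full feedback at every prior, $\log_2(1/\epsilon)+O(1)$ rounds are necessary and sufficient (Theorems 3 and 4).
3. **Consequences for Welfare and for Richer Signals.** A schedule that persuades better than a single signal must also inform the agents (Proposition 7). Symmetric signals with five values remove the $3/4$ ceiling (Theorem 8).

Section 2 discusses related work and Section 3 gives the model. Sections 4 and 5 treat schedules and limited feedback, Section 6 draws out the implications, and Section 7 concludes. All proofs are in the appendices.

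## 2 Related Work

**Social Learning.** The underlying model is that of Banerjee (1992) and Bikhchandani et al. (1992). Planners in this literature change the agents' decision rules (Smith et al., 2021), make some agents move without observing others (Sgroi, 2002), or design what agents learn about the past (Koh and Li, 2026). The closest work is Arghal et al. (2026), who give structural results for feedback control of precision. We use their model and belief update, but none of their structural theorems.

**Information Design.** The benchmark $2b$ is the Bayesian persuasion value of Kamenica and Gentzkow (2011). Our lower bound adapts their method of bounding a payoff by an affine function of the belief. Arieli et al. (2023) let a sender choose one unrestricted signal structure for all agents and compare the outcome with Bayesian persuasion. Wu et al. (2025) choose one binary channel for all agents under a budget, and observe that cascade probabilities are sensitive to ties. Lorecchio (2022) studies dynamic persuasion of a crowd that also has exogenous private signals. A schedule lies between a single fixed channel and a feedback rule. The symmetry of the channel is what makes its analysis nontrivial: with arbitrary signals, the planner could give the persuasion-optimal signal to the first agent and nothing to the rest.

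**Adaptivity.** Brocas and Carrillo (2007) show that deciding when to stop a stream of public signals confers influence. Ni et al. (2023) study when adaptively chosen experiments from a restricted set attain the persuasion value. In our model, feedback attains that value by doubling after each loss, a classical gambling idea (see Dubins and Savage, 1965). We use this fact only as a benchmark. The term *adaptivity gap* is from Dean et al. (2008). We know of no earlier determination of the optimum over time-varying schedules in social learning, or over policies with a bounded number of rounds.

## 3 Social Learning Model

The state $\omega\in\{G,B\}$ is unknown, and $\mathbb P(\omega=G)=b$. Agent $i=1,2,\dots$ receives a private signal $s_i\in\{G,B\}$ that equals $\omega$ with probability $q_i\in[1/2,1]$. Given the state and the precisions, signals are independent. She observes her own precision and all earlier precisions and actions. She takes the action $a_i$ that is more likely to match $\omega$, and follows her signal when indifferent.

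### 3.1 Agents' Decision Problems

Let $b_i$ be the public belief before agent $i$ acts. We use two sets of coordinates:

$$
\ell_i=\log\frac{b_i}{1-b_i},\quad \mu_i=\log\frac{q_i}{1-q_i},\qquad
\theta_i=2b_i-1=\tanh\frac{\ell_i}2,\quad t_i=2q_i-1=\tanh\frac{\mu_i}2 .
$$

We call $\mu_i$ the *strength* of the signal and $t_i$ its *reliability*. There are two cases.

- If $|\ell_i|\le\mu_i$, the agent is *active*. She plays $a_i=s_i$, and $\ell_{i+1}=\ell_i+\mu_i$ after $G$ and $\ell_{i+1}=\ell_i-\mu_i$ after $B$.
- If $|\ell_i|>\mu_i$, the belief is *frozen*. She follows the sign of $\ell_i$, and $\ell_{i+1}=\ell_i$.

A belief that reaches $0$ or $1$ stays there. We write the planner's initial deficit as

$$u=-\theta_1=1-2b,\qquad x=-\ell_1 .$$

Doubling a log-odds ratio corresponds, in the coordinate $\theta$, to the map

$$D(t)=\frac{2t}{1+t^2}.$$

### 3.2 The Planner's Problem

The biased planner has a baseline precision $p\in[1/2,1)$, a discount factor $\delta\in[0,1)$, a stake $C>0$, and a bounded cost function $\beta\ge0$ with $\beta(0)=0$. Its payoff is

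$$
-\,\mathbb E\sum_{i\ge1}\delta^{i-1}\Bigl[\beta(|q_i-p|)+C\,\mathbf 1\{a_i=B\}\Bigr]. \tag{1}
$$

A *feedback policy* chooses each $q_i$ as a function of the public history. A *$k$-round policy* divides the agents into at most $k$ consecutive rounds, the last of which is infinite. At the start of a round, the planner sees the history and fixes the length of the round and every precision in it. A *schedule* is a one-round policy, that is, a fixed sequence $(q_1,q_2,\dots)$. Define

$$
F_k(b)=\sup_{k\text{-round policies}}\ \sup_{i\ge 1}\ \mathbb P(a_i=G),
$$

and define $F_\infty(b)$ in the same way over feedback policies.

We say that $F_k(b)$ is *approachable* if for every $\epsilon>0$ there are a $k$-round policy and an integer $N$ such that, for all $i>N$,

$$q_i=1/2\qquad\text{and}\qquad\mathbb P(a_i=G)\ge F_k(b)-\epsilon .$$

**Remark 1.** We take $0<b<1/2$, since the other priors are simple. For $b>1/2$, the schedule $q_i=1/2$ makes everyone choose $G$. For $b=1/2$, interchanging $G$ and $B$ shows that every schedule gives $\mathbb P(a_i=G)=1/2$. Policies are deterministic. Randomizing over them does not raise $F_k$, because realized precisions are observed and we can condition on the random draw.

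## 4 Optimal Schedules

We begin with the planner who never looks at the herd. Let $u^*=\sqrt{2/\sqrt3-1}$, and let $u^\circ$ be the unique root in $(0,1)$ of $16u^2=(1-u^2)^2(1+u^2)$. Put

$$\underline b=\frac{1-u^*}2\approx0.3033,\qquad \overline b=\frac{1-u^\circ}2\approx0.3789 .$$

**Theorem 1.** *For every $b\in(0,1/2)$, the value $F_1(b)$ is approachable and is given as follows, with $u=1-2b$.*

- *(A) If $b\le\underline b$, then $F_1(b)=2b(1-b)$.*
- *(B) If $\underline b\le b\le\overline b$, then $F_1(b)=b(1-b)\Bigl(\dfrac12+\dfrac{2}{(1+u^2)^2}\Bigr)$.*
- *(C) If $b\ge\overline b$, then $F_1(b)=1-\dfrac{(1+\tau^2)^2}{4(1-\tau^2)}$, where $\tau\in(0,1)$ is the unique solution of $2\tau^3=u(1-\tau^2)$.*

The proof is in Appendix B.6.

When the planner is far behind, as in (A), it cannot improve on a single signal that is just strong enough to sway one agent.

In phases (B) and (C), the planner first lets herds form so that the log-odds end, with high probability, at $R+\epsilon$ or $-R+\epsilon$. One signal of strength $R$ then reopens only the unfavorable herd. A larger $R$ makes the two herds more nearly equally likely, but makes the unfavorable one harder to overturn. In phase (C), the balance is struck at $\tanh(R/2)=\tau$. In phase (B), the planner would like a smaller $R$, but a herd formed by one adverse signal already has log-odds at most $-2x$, and so it settles for $R$ close to $2x$.

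The main difficulty is to place almost all of the probability on these two points, for a prescribed $R$, without feedback. We do this by a recursive construction that works for a dense set of ratios $x/R\in[0,1/2]$ (Lemma 11).

**Theorem 2.** *For $b\in(0,1/2)$, we have $F_\infty(b)=2b$ and $F_1(b)<3/4$. Moreover:*

- *(A) As $b\uparrow1/2$, $F_1(b)=\frac34-\bigl(\frac34+o(1)\bigr)\bigl(\frac12-b\bigr)^{2/3}$.*
- *(B) The adaptivity gap is*
$$\max_{0<b<1/2}\frac{F_\infty(b)}{F_1(b)}=\frac{2}{1+\sqrt{2/\sqrt3-1}}\approx1.435,$$
*and the maximum is attained at $\underline b$.*

The proof is in Appendix B.8. By part (A) and Remark 1, a planner bound to a schedule does strictly better when slightly behind than when exactly tied. Any initial asymmetry, even an unfavorable one, can be used to separate the two herds.

## 5 Optimal Policies with Limited Feedback

We now allow $k$ rounds. For $u,t\in(0,1]$, let

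$$
T(u)=\{u\}\cup[D(u),1],\qquad w(u,t)=\frac{u+t}{2D(t)}=\frac{(u+t)(1+t^2)}{4t}.
$$

Define $L_0\equiv1$ and

$$
L_k(u)=\min_{t\in T(u)}\ w(u,t)\,L_{k-1}\bigl(D(t)\bigr). \tag{2}
$$

**Theorem 3.** *For every $k\ge1$ and $b\in(0,1/2)$, we have $F_k(b)=1-L_k(1-2b)$, and this value is approachable.*

The proof is in Appendices B.1–B.5. In (2), $t$ is the largest reliability used in the first round. The optimal round fails with probability close to $w(u,t)$, and failure leaves a deficit close to $D(t)$. The lower bound shows that no other list of precisions, of any length, does better.

**Theorem 4.** *For every $k\ge1$:*

- *(A) $F_k(b)<1-4^{-k}$ for all $b<1/2$, and $F_k(b)\to1-4^{-k}$ as $b\uparrow1/2$.*
- *(B) $\displaystyle 0.15\cdot2^{-k}\ \le\ \sup_{0<b<1/2}\bigl(2b-F_k(b)\bigr)\ \le\ 2^{-k}$.*

The proof is in Appendix B.7. In the limit $b\uparrow 1/2$, each additional look divides the probability of failure by exactly four. Sending one signal per look only divides it by two.

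These results carry over to the payoff (1). Let $V_k(b)$ be its supremum over $k$-round policies, and $V_\infty(b)$ its supremum over feedback policies.

**Corollary 5.** *Let $b\in(0,1/2)$ and $k\in\{1,2,\dots,\infty\}$. For all $p$, $\beta$ and $\delta$,*

$$(1-\delta)V_k(b)\le-C\bigl(1-F_k(b)\bigr).$$

*For all $p$ and $\beta$,*

$$\liminf_{\delta\uparrow1}\,(1-\delta)V_k(b)\ge-C\bigl(1-F_k(b)\bigr)-\beta(p-\tfrac12).$$

The two bounds coincide when $\beta(p-\frac12)=0$, for example when $p=1/2$ and the cost function is arbitrary. More generally, suppose that $\beta(p-\frac12)<C4^{-k}$. Then for a sufficiently patient planner with a prior just below $1/2$, every $k$-round policy falls short of the feedback optimum by a fixed amount per period.

## 6 Herding, Welfare, and Signal Structure

### 6.1 The Role of Social Learning

A schedule can beat a single signal only because agents herd, and only if it raises precision at some point.

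**Proposition 6.** *Let $b<1/2$. A schedule gives $\mathbb P(a_i=G)\le2b(1-b)$ for every $i$ in either of the following cases.*

- *(A) Agents observe their predecessors' signals as well as their actions.*
- *(B) The precisions are nonincreasing, as they are when one channel is used for everyone.*

### 6.2 Welfare Implications of Pre-Announcement

Let $e_i=\mathbb P(a_i\ne\omega)$. An agent who acts on the prior alone errs with probability $b$. Put $t_*=\max\{\tau,D(u)\}$, where $\tau\in(0,1)$ solves $2\tau^3=u(1-\tau^2)$.

**Proposition 7.** *Let $b<1/2$.*

- *(A) Under any policy, $\mathbb P(a_i=G)-b\le e_i\le b$.*
- *(B) Under a schedule, if $\mathbb P(a_i=G)>2b(1-b)$, then $e_i\le b^2/\bigl(b^2+(1-b)^2\bigr)$.*
- *(C) Suppose $b>\underline b$. For every $\epsilon>0$ there is $\eta>0$ such that, under any schedule, $\mathbb P(a_i=G)\ge F_1(b)-\eta$ implies $e_i\le(1-t_*)/2+\epsilon$.*

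Both propositions are proved in Appendix B.9. By (A), a feedback planner that approaches $2b$ leaves the agent with no benefit from information. By (C), a planner that approaches the best schedule must leave her a definite benefit when $b>\underline b$. The table evaluates the formulas.

| Prior $b$ | One signal, $2b(1-b)$ | Schedule, $F_1(b)$ | Feedback, $2b$ | Error bound $(1-t_*)/2$ |
|---|---|---|---|---|
| 0.35 | 0.455 | 0.497 | 0.70 | 0.225 |
| 0.45 | 0.495 | 0.639 | 0.90 | 0.324 |
| 0.49 | 0.4998 | 0.714 | 0.98 | 0.394 |

### 6.3 Richer Symmetric Signals

Suppose that the planner announces, for each agent, a *distribution* of reliabilities. The agent privately draws a reliability $Y\in[0,1]$ from it, independently of everything else, and then sees a binary signal of precision $(1+Y)/2$. This still treats the two states identically. If $Y$ takes values in $\{0,c,1\}$, the signal has five distinct values.

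**Theorem 8.** *For every $\epsilon>0$ there is $b_0<1/2$ with the following property. For each $b\in(b_0,1/2)$, some schedule of symmetric signals, each with at most five values, gives $\mathbb P(a_i=G)\ge1-\epsilon$ for all sufficiently large $i$.*

The proof is in Appendix B.10. An agent who agrees with the public belief confirms it more strongly if she had more chances to dissent. Rare informative signals can therefore lift weak beliefs above stronger ones while overturning almost none. This lets the planner shelter its favorable herds and attack the unfavorable one repeatedly.

## 7 Conclusion

We determined exactly how far a biased planner can steer agents with binary symmetric signals and a bounded number of looks at the herd. Pre-announcement limits a planner that starts behind, and it can force that planner to inform the agents it persuades. It does not remove the planner's influence, it does nothing against a planner that starts ahead, and its $3/4$ ceiling fails for richer symmetric signals.

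Our constructions use exact knowledge of the prior, and they may use long rounds. Two problems remain open. One is the exact payoff-optimal schedule for an impatient planner, or when withdrawing information is costly. The other is the analogue of Theorem 1 for general symmetric signals at a fixed prior.

## Appendix A Social Learning Dynamics

Suppose that an agent is active at belief $\theta$ with reliability $t$, so that $|\theta|\le t$. By Bayes' rule, the next belief is

$$
\frac{\theta+t}{1+\theta t}\ \text{ with probability }\frac{1+\theta t}2,\qquad
\frac{\theta-t}{1-\theta t}\ \text{ with probability }\frac{1-\theta t}2. \tag{3}
$$

Outcomes of probability zero are omitted. Since a frozen belief does not move, $(\theta_i)$ is a bounded martingale under every policy.

The first value in (3) is nonnegative and the second is nonpositive. Together with the rule for frozen beliefs, this gives

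$$
\theta_{i+1}<0\ \Longrightarrow\ a_i=B. \tag{4}
$$

Hence $a_i=G$ implies $b_{i+1}\ge1/2$. Markov's inequality then gives the persuasion bound

$$
\mathbb P(a_i=G)\le2b. \tag{5}
$$

The map $D$ is an increasing bijection of $[0,1]$. It satisfies $t\le D(t)\le2t$ and $D(\tanh y)=\tanh 2y$, and $D(t)/t$ is decreasing.

## Appendix B Proofs

### B.1 Properties of the recursion

Call $L:(0,1]\to\mathbb R$ *admissible* if it is continuous and nondecreasing, $L(1)=1$, and $g(u)=L(u)/u$ is nonincreasing. An admissible function satisfies $u\le L(u)\le1$. Define

$$
\Phi L(u)=\min_{t\in T(u)}w(u,t)L(D(t))=\min_{t\in T(u)}\frac{u+t}2\,g(D(t)).
$$

**Lemma 9.** *If $L$ is admissible, then $\Phi L$ is admissible and $\Phi L\le L$. In particular, every $L_k$ is admissible.*

*Proof.* The objective is continuous, and it is minimized over a point and a compact interval that vary continuously with $u$. So $\Phi L$ is continuous. Since $T(1)=\{1\}$, we have $\Phi L(1)=1$. The choice $t=u$ gives $\Phi L(u)\le u\,g(D(u))\le u\,g(u)=L(u)$.

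Let $u<u'$, and let $t'$ be a minimizer at $u'$. If $t'=u'$, take $t=u$ and note that $w(u,u)=(1+u^2)/2$ and $L(D(u))$ are nondecreasing in $u$. Otherwise $t'\ge D(u')\ge D(u)$, so we may take $t=t'$ and use $w(u,t')\le w(u',t')$. In both cases $\Phi L(u)\le\Phi L(u')$.

Finally,

$$
\frac{\Phi L(u)}u=\min_{t\in T(u)}\frac{1+t/u}2\,g(D(t)). \tag{6}
$$

Let $t$ be a minimizer at $u$. If $t=u$, take $t'=u'$. Otherwise take $t'=\max\{t,D(u')\}$. In both cases $t'\in T(u')$ and $t'\ge t$. Also $t'/u'\le t/u$, where in the second case we use $D(u')/u'\le D(u)/u\le t/u$. Neither factor in (6) increases, so $\Phi L(u')/u'\le\Phi L(u)/u$. ∎

### B.2 A lower bound for one round

**Proof Sketch.** Consider the strongest signal in the round. Whatever came before it, this signal leaves a definite expected deficit, which later signals cannot reduce. Its strength also bounds how large a deficit any history can carry. Hence a definite probability must remain on unfavorable beliefs.

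**Lemma 10.** *Let $L$ be admissible. Put $W(\theta)=L(-\theta)$ for $\theta<0$ and $W(\theta)=0$ for $\theta\ge0$. Start from $\theta_1=-u$ with $u\in(0,1]$, and apply any fixed list of $m\ge0$ precisions. Then*

$$\mathbb E\,W(\theta_{m+1})\ge\Phi L(u).$$

*Proof.* If $u=1$, both sides equal $1$. Assume $u<1$. Let $M\in[0,\infty]$ be the largest strength in the list, with $M=0$ for the empty list.

*Case 1: $M<x$.* The belief never moves, and the expectation is $L(u)\ge\Phi L(u)$.

*Case 2: $x\le M<2x$.* Let $j$ be the first agent with $\mu_j\ge x$. She acts at $\ell_j=-x$. By (3), she plays $B$ with probability $(1+ut_j)/2\ge(1+u^2)/2$. In that event $\ell_{j+1}\le-2x<-M$, so the belief is frozen for the rest of the list. Since $L$ is nondecreasing,

$$
\mathbb E\,W(\theta_{m+1})\ge\frac{1+u^2}2\,L(D(u))=w(u,u)L(D(u))\ge\Phi L(u).
$$

*Case 3: $M\ge2x$.* Put $t=\tanh(M/2)\in[D(u),1]$, and fix an agent $j$ with $\mu_j=M$. Every move starts in $[-M,M]$ and has size at most $M$. Therefore $\ell_i\ge-2M$, or equivalently $\theta_i\ge-D(t)$, throughout the list.

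Write $\theta^-=\max\{-\theta,0\}$. Since $g$ is nonincreasing,

$$W(\theta_{m+1})\ge g(D(t))\,\theta_{m+1}^- .$$

We claim that

$$
\mathbb E\bigl[\theta_{j+1}^-\mid\theta_j\bigr]\ge\frac{t-\theta_j}2. \tag{7}
$$

If $|\theta_j|\le t$, then (3) gives equality. If $\theta_j>t$, the right side is negative. If $\theta_j<-t$, the left side is $-\theta_j>(t-\theta_j)/2$. This proves (7).

The process $(\theta_i^-)$ is a submartingale, and $\mathbb E\theta_j=-u$. Hence $\mathbb E\theta_{m+1}^-\ge\mathbb E\theta_{j+1}^-\ge(t+u)/2$, and

$$
\mathbb E\,W(\theta_{m+1})\ge\frac{u+t}2\,g(D(t))=w(u,t)L(D(t))\ge\Phi L(u). \tag{8}
$$

∎

### B.3 Herding onto two prescribed points

Fix $0<r<R<\infty$ and a list of strengths $\mu_1,\dots,\mu_n\in(0,R)$. Given a starting point $\ell_1\in\{r,-r\}$, a signal sequence $(s_1,\dots,s_n)$ determines the whole path. Call the sequence *good* if

$$|\ell_i|\ne\mu_i\ \text{ for all }i\le n,\qquad\text{and}\qquad|\ell_{n+1}|=R .$$

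**Definition 1.** The list *lifts $r$ to $R$ with error $\eta$* if, from either starting point and conditional on either state, the signal sequence is good with probability at least $1-\eta$. A ratio $\rho\in(0,1/2)$ is *liftable* if for all $R>0$ and $\eta>0$ some list lifts $\rho R$ to $R$ with error $\eta$.

All strengths in the list are below $R$. A path that reaches $\pm R$ therefore stays there and meets no further ties.

**Lemma 11.** *The liftable ratios are dense in $[0,1/2]$.*

*Proof.* We first establish three rules.

*(i) The ratio $1/3$ is liftable.* Put $r=R/3$ and repeat the strength $2r$ a total of $n$ times. From $\pm r$, a signal that agrees with the sign of the belief leads to $\pm R$. A signal that disagrees leads to $\mp r$. There are no ties. The path fails to reach $\pm R$ only along one alternating signal sequence. Under either state, that sequence has probability at most $4^{-\lfloor n/2\rfloor}$.

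*(ii) If $\rho$ and $\rho'$ are liftable, so is $\rho\rho'$.* Lift $\rho\rho'R$ to $\rho'R$, and then lift $\rho'R$ to $R$. Signals are independent given the state, and the error is at most the sum of the two errors.

*(iii) If $\rho$ is liftable, so is $(1-\rho)/2$.* Put $r=(1-\rho)R/2$ and begin with the strength $R-r$, which lies strictly between $r$ and $R$. An agreeing signal leads to magnitude $R$. A disagreeing signal leads to magnitude $R-2r=\rho R$. Continue with a list that lifts $\rho R$ to $R$. This list leaves the paths already at $\pm R$ untouched.

Let $S$ be the closure of the set of liftable ratios. By (i) and (ii), $3^{-j}$ is liftable for every $j\ge1$, so $0\in S$. By continuity, $S$ is closed under products and under $\rho\mapsto(1-\rho)/2$. Thus $1/2\in S$, and $S$ is closed under both maps

$$\rho\mapsto\frac\rho2,\qquad\rho\mapsto\frac{1-\rho}2 .$$

These maps halve distances, and they send $[0,1/2]$ onto $[0,1/4]$ and $[1/4,1/2]$ respectively. For every $j$, each point of $[0,1/2]$ is therefore the image of some point of $[0,1/2]$ under a composition of $j$ of these maps. The image of $0$ under the same composition lies in $S$ and is within $2^{-j-1}$ of that point. Hence $S=[0,1/2]$. ∎

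### B.4 A nearly optimal round

**Lemma 12.** *Let $u\in(0,1)$, $t\in T(u)$ and $\eta>0$. There are a finite list of precisions and a number $d\in(0,1)$, with $|d-D(t)|\le\eta$, such that the final belief $\theta$ reached from $-u$ satisfies*

$$
\mathbb P(\theta=-d)\le w(u,t)+\eta,\qquad\mathbb P(\theta\le0,\ \theta\ne-d)\le\eta .
$$

*Proof.* If $t=u$, use a single signal of strength $x+\kappa$. It leads to log-odds $\kappa>0$ or $-2x-\kappa$. As $\kappa\downarrow0$, the probability of the second outcome tends to $(1+u^2)/2=w(u,u)$, and its deficit tends to $D(u)$.

Now let $t\in[D(u),1]$. By Lemma 11, the numbers $\tanh(x/2\rho)$ with $\rho$ liftable are dense in this interval. Since $w$ and $D$ are continuous, we may assume that $t=\tanh(R/2)$, where $x/R$ is liftable.

Take a list $\mu_1,\dots,\mu_n$ that lifts $x$ to $R$ with error $\eta_0$. Multiply every strength by $1+\kappa$, keep the starting point $-x$, and put $R'=(1+\kappa)R$.

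There are finitely many good signal sequences, and none meets a tie. For small $\kappa>0$, the same agents are therefore active along each of them as before. Such a sequence used to move the log-odds by a total of $\pm R+x$. It now ends at

$$
-x+(1+\kappa)(\pm R+x)=\pm R'+\kappa x. \tag{9}
$$

The probabilities of signal sequences are continuous in $\kappa$. So for small $\kappa$, these sequences have total probability at least $1-2\eta_0$.

Let $\pi$ be the probability of a good sequence that ends at the negative point of (9). As $\kappa\downarrow0$, the two points tend to $\pm t$ in the coordinate $\theta$. The identity $\mathbb E\theta_{n+1}=-u$ then yields

$$|2t\pi-(t+u)|\le4\eta_0+o(1).$$

Append one signal of strength $R'$. The belief $R'+\kappa x$ is frozen. At $-R'+\kappa x$ the agent is active, and she moves the log-odds to $\kappa x>0$ or to $-2R'+\kappa x$. The second outcome has conditional probability $(1+t^2)/2+o(1)$, and its deficit $d$ tends to $D(t)$. Since

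$$\frac{t+u}{2t}\cdot\frac{1+t^2}2=w(u,t),$$

the lemma follows by choosing first $\eta_0$ and then $\kappa$ small enough. ∎

### B.5 Proof of Theorem 3: The value of $k$ rounds

*Impossibility.* We show by induction on $k\ge1$ that

$$\mathbb P(\theta_{n+1}<0)\ge L_k(u)$$

for every $k$-round policy, every $u\in(0,1]$ and every $n\ge0$.

Let $m\le n$ be the number of agents among the first $n$ who belong to the first round. Their precisions form a fixed list. Define $W$ as in Lemma 10 with $L=L_{k-1}$. Given the history through agent $m$, the probability that $\theta_{n+1}<0$ is at least $W(\theta_{m+1})$. If $m=n$, which is always the case when $k=1$, this follows from $L_{k-1}\le1$. If $m<n$, it follows from the induction hypothesis, because the continuation is a $(k-1)$-round policy.

Lemma 10 now gives the lower bound $\Phi L_{k-1}(u)=L_k(u)$. By (4), $F_k(b)\le1-L_k(u)$.

*Construction.* We show by induction that, for every $u\in(0,1)$ and $\epsilon>0$, some $k$-round policy uses $q_i=1/2$ after a bounded time and then has $\mathbb P(a_i=B)\le L_k(u)+\epsilon$.

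Choose a minimizer $t$ in (2), and begin with the list from Lemma 12. If $k=1$, follow the list by $q_i=1/2$ forever. If $k>1$, look at the belief when the list ends. If it is $-d$, continue with a $(k-1)$-round policy for deficit $d$ that has accuracy $\eta$. Otherwise use $q_i=1/2$ forever.

At a positive belief with $q_i=1/2$, all agents choose $G$. Every sufficiently late agent therefore chooses $B$ with probability at most

$$\bigl(w(u,t)+\eta\bigr)\bigl(L_{k-1}(d)+\eta\bigr)+\eta .$$

Since $L_{k-1}$ is continuous, this tends to $L_k(u)$ as $\eta\downarrow0$. ∎

### B.6 Proof of Theorem 1: Optimal schedules

By Theorem 3, $F_1(b)=1-\min_{t\in T(u)}w(u,t)$, and this value is approachable. The function

$$w(u,t)=\tfrac14\Bigl(1+t^2+\frac ut+ut\Bigr)$$

is strictly convex in $t>0$. Its derivative vanishes at the unique $\tau\in(0,1)$ with $2\tau^3=u(1-\tau^2)$. Its unique minimizer on $[D(u),1]$ is therefore $t_*=\max\{\tau,D(u)\}$.

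We have $D(u)\le\tau$ exactly when $2D(u)^3\le u(1-D(u)^2)$. This simplifies to $16u^2\le(1-u^2)^2(1+u^2)$. The left side increases on $[0,1]$, and the right side, which equals $(1-u^2)(1-u^4)$, decreases. So the condition is $u\le u^\circ$.

Direct substitution gives

$$
1-w(u,u)=\frac{1-u^2}2,\qquad
1-w(u,D(u))=(1-u^2)\Bigl(\frac18+\frac1{2(1+u^2)^2}\Bigr). \tag{10}
$$

The second quantity is at least the first exactly when $(1+u^2)^2\le4/3$, that is, when $u\le u^*$. Note also that $u^\circ<u^*$, because $16(u^*)^2>1$.

The minimum over $T(u)$ is thus attained at $t=u$ when $u\ge u^*$, at $t=D(u)$ when $u^\circ\le u\le u^*$, and at $t=\tau$ when $u\le u^\circ$. Parts (A) and (B) follow from (10) and $1-u^2=4b(1-b)$. Part (C) follows from $1+u/\tau=(1+\tau^2)/(1-\tau^2)$. ∎

### B.7 Proofs of Theorem 4 and Corollary 5: The value of a look

*Theorem 4(A).* Since $w>1/4$, induction gives $L_k>4^{-k}$. Any fixed $t\in(0,1)$ belongs to $T(u)$ once $u$ is small, so

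$$\limsup_{u\downarrow0}L_k(u)\le\frac{1+t^2}4\,L_{k-1}(D(t)).$$

Letting $t\downarrow0$ and using induction on $k$ shows that the limit is $4^{-k}$.

*Theorem 4(B).* We have $2b-F_k(b)=L_k(u)-u$. Put $g_k(u)=L_k(u)/u\ge1$, and write $D^k$ for the $k$-th iterate of $D$. Choosing $t=u$ in (6) at every step gives

$$g_k(u)\le\frac1{D^k(u)}=\coth(2^{k-1}x).$$

Since $u\le x/2$,

$$L_k(u)-u\le\frac x2\cdot\frac2{e^{2^kx}-1}\le2^{-k}.$$

For the lower bound, we claim that $g_j(v)\ge13/10$ whenever $D^j(v)\le1/2$. For $j=0$, we have $g_0(v)=1/v\ge2$. For $j\ge1$, consider the minimum in (6) at $v$. The choice $t=v$ gives $g_{j-1}(D(v))$, which is at least $13/10$ by induction. Any choice $t\ge D(v)$ gives at least

$$\frac12\Bigl(1+\frac2{1+v^2}\Bigr)\ge\frac{13}{10},$$

because $v\le1/2$. This proves the claim.

Now take $u$ with $D^k(u)=1/2$. Since $D(v)\le2v$, we have $u\ge2^{-k-1}$. Hence $L_k(u)-u\ge0.3u\ge0.15\cdot2^{-k}$. ∎

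Together with (5), part (B) shows that $F_k(b)\to F_\infty(b)=2b$ as $k\to\infty$.

*Corollary 5.* The upper bound follows from $\beta\ge0$ and $\mathbb P(a_i=B)\ge1-F_k(b)$ for every $i$. For finite $k$, the lower bound follows from approachability. The first $N$ periods contribute a bounded amount to (1), which vanishes when multiplied by $1-\delta$. Each later period costs at most $\beta(p-\frac12)+C(1-F_k(b)+\epsilon)$ in expectation. For $k=\infty$, use $V_\infty\ge V_k$ and let $k\to\infty$. ∎

### B.8 Proof of Theorem 2: The adaptivity gap

Appendix B.7 shows that $F_\infty(b)=2b$ and $F_1(b)<3/4$.

As $u\downarrow0$, the equation for $\tau$ gives $\tau\sim(u/2)^{1/3}$. Theorem 1(C) gives $F_1(b)=\frac34-\frac34\tau^2+O(\tau^4)$. Since $u/2=\frac12-b$, part (A) follows.

For part (B), we show that $F_1(b)/(1-u)$ has minimum $(1+u^*)/2$, attained at $u=u^*$. Note that $(1+u^*)/2<0.7$.

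*Case 1: $u\ge u^*$.* The ratio equals $(1+u)/2$, which is smallest at $u^*$.

*Case 2: $u\le1/5$.* Here $D(u)\le2/5<\sqrt2-1$, so $t=\sqrt2-1$ belongs to $T(u)$. For this $t$ we have $1-w(u,t)=(1-u)/\sqrt2$. The ratio is therefore at least $1/\sqrt2>0.7$.

*Case 3: $1/5\le u\le u^*$.* By (10), the ratio is at least

$$h(u)=(1+u)\Bigl(\frac18+\frac{f(u)}2\Bigr),\qquad f(u)=(1+u^2)^{-2}.$$

On this interval $f'\le0$. Also $f''=(20u^2-4)(1+u^2)^{-4}\le0$, because $(u^*)^2<1/5$. Hence $h''=f'+(1+u)f''/2\le0$, and $h$ is smallest at an endpoint. The endpoint values are $h(1/5)>0.7$ and $h(u^*)=(1+u^*)/2$. ∎

### B.9 Proofs of Propositions 6 and 7: Herding and welfare

*Proposition 6(A).* Let $Z$ be the log-likelihood ratio of the first $i$ signals. By symmetry, $|Z|$ is independent of $\omega$. Given $|Z|=z>0$, the sign of $Z$ is a binary symmetric signal of strength $z$. Agent $i$ chooses $G$ only if $Z\ge x$. This has conditional probability $0$ when $z<x$. When $z\ge x$, it has conditional probability $(1-u\tanh(z/2))/2\le(1-u^2)/2=2b(1-b)$.

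*Proposition 6(B).* If $\mu_1<x$, everyone chooses $B$. Otherwise the first agent chooses $B$ with probability at least $(1+u^2)/2$. The log-odds then equal $-x-\mu_1$, and all later agents also choose $B$. ∎

*Proposition 7.* For (A), note that $\{a_i=G\}\subseteq\{\omega=G\}\cup\{a_i\ne\omega\}$. Also, the agent could always choose $B$, so $e_i\le b$.

For (B) and (C), apply the proof of Lemma 10 with $L\equiv1$ to the first $i$ precisions, and let $t$ be the largest reliability among them. By (4), Cases 1 and 2 give $\mathbb P(a_i=G)\le2b(1-b)$. If this inequality fails, we are in Case 3, and (8) gives

$$t\ge D(u),\qquad\mathbb P(a_i=G)\le1-w(u,t).$$

The agent with reliability $t$ could follow her own signal, and a later agent could copy her action. Therefore

$$e_i\le\frac{1-t}2\le\frac{1-D(u)}2=\frac{b^2}{b^2+(1-b)^2}.$$

This proves (B).

If $b>\underline b$, then $F_1(b)=1-w(u,t_*)>2b(1-b)$. For small $\eta$, the hypothesis of (C) therefore puts us in Case 3 with $w(u,t)\le w(u,t_*)+\eta$. The function $w(u,\cdot)$ is continuous on $[D(u),1]$ and has the unique minimizer $t_*$. So $|t-t_*|\le2\epsilon$ once $\eta$ is small enough, and (C) follows from $e_i\le(1-t)/2$. ∎

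### B.10 Proof of Theorem 8: Richer symmetric signals

**Preliminaries.** Suppose that $|\theta|=z\in(0,1)$ and that the agent has private reliability $Y$. She *dissents*, meaning that she acts against the sign of $\theta$, exactly when $Y\ge z$ and her signal opposes $\theta$. By (3), this has probability

$$\varphi(z)=\tfrac12\,\mathbb E\bigl[(1-zY)\,\mathbf 1\{Y\ge z\}\bigr].$$

The new public belief is the conditional expectation of her private posterior given her action. So if she does not dissent, the belief keeps its sign and has magnitude

$$
z^+=\frac{z+\frac12\mathbb E\max\{Y-z,0\}}{1-\varphi(z)}. \tag{11}
$$

For $0<a\le1/10$ and $0<c<1$, define the *sorting signal* by setting $Y=1$ with probability $2a$, $Y=c$ with probability $2a$, and $Y=0$ otherwise. Then $\varphi\le2a$, and (11) becomes

$$
z^+=\frac{z+a(1-z)+a(c-z)}{1-a(1-z)-a(1-zc)}\quad(z<c),\qquad
z^+=\frac{z+a(1-z)}{1-a(1-z)}\quad(z>c).
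$$

As $z$ and $c$ tend to $0$, these expressions tend to $a/(1-2a)$ and $a/(1-a)$ respectively. Put $t=a/(1-1.5a)$, so that

$$\frac a{1-a}<t<\frac a{1-2a}\le1.25a .$$

It follows that there is $v_0(a)>0$ such that, whenever $0<z<c<v\le v_0(a)$,

$$
a<v^+<t<z^+<1.3a. \tag{12}
$$

**One stage.** We track a finite set of histories. Say that it has *size $v$* if every tracked history has $\theta=-v$ or $0<\theta<v$. Initially the empty history is tracked, and the size is $u$.

Suppose that the size is $v\le v_0(a)$. Choose $c\in(0,v)$ above all tracked positive beliefs. Send the sorting signal, and stop tracking the histories in which the agent dissents. This discards probability at most $2a$. By (12), the tracked negative belief is now $-y$ with $a<y<t$, and all tracked positive beliefs lie in $(t,1.3a)$.

Next send an ordinary binary signal of reliability $t$. The tracked positive beliefs are frozen. By (3), the belief $-y$ moves either to a point of $(0,t)$ or to $-v'$, where

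$$v'=\frac{t+y}{1+ty}\in(1.9a,\ 2.5a).$$

The second outcome has conditional probability $(1+ty)/2\le0.51$. The tracked set now has size $v'<2.5a$, and the probability of its negative part has been multiplied by at most $0.51$.

**The schedule.** Choose $m$ with $0.51^m\le\epsilon/2$. Then choose $a_m,a_{m-1},\dots,a_1>0$, in that order, so that

$$a_j\le\min\Bigl\{\frac1{10},\frac\epsilon{4m}\Bigr\}\quad(j\le m),\qquad 2.5\,a_j\le v_0(a_{j+1})\quad(j<m).$$

If $u\le v_0(a_1)$, we can run $m$ stages with parameters $a_1,\dots,a_m$ and then send no further information. Each choice of $c$ depends on the set of possible tracked beliefs and not on the realized history, so this is a schedule.

The discarded probability is at most $2\sum_ja_j\le\epsilon/2$, and the tracked negative probability is at most $\epsilon/2$. On all other histories, the belief is positive and every later agent chooses $G$. The theorem holds with $b_0=(1-v_0(a_1))/2$. ∎
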